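\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}

\title{Compatible features are necessary\\ for Monotonic Policy Improvement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A critic with compatible features leaves the policy gradient unbiased \cite{sutton}, and the same holds for the surrogate objective of trust region methods \cite{tomczak}. We prove a converse, in the form of a dichotomy. Consider any update that is linear in the action values and can move the policy in every direction. Either it is an exact preconditioned policy gradient in every environment, or its dynamics are universal: with $d\ge2$ policy parameters, every orientation-preserving embedding of the $(d-1)$-dimensional disc into its interior is, to any accuracy, a first-return map of the learning flow in some finite MDP. One slightly wrong feature is enough. Learning then alternates forever between nearly the best and nearly the worst return, and for $d\ge3$ it can be robustly chaotic. For least-squares critics the first case holds exactly when the features span the compatible ones. For ridge-regularized or early-stopped critics it holds exactly when they \emph{are} the compatible ones together with a state baseline, under a mild condition on the actor. We also obtain a local version for neural critics, and show that bootstrapped targets allow arbitrary dynamics even with compatible features.
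\end{abstract}

\section{Introduction}
Monotonic Policy Improvement maximizes a surrogate objective under a penalty on the change of policy \cite{kakadelangford,trpo}. Its guarantee assumes exact action values, which in practice are replaced by a critic. Sutton et al.\ \cite{sutton} showed that a critic built from the score function of the policy does not alter the policy gradient, and Tomczak et al.\ \cite{tomczak} found the corresponding features for the surrogate.

These conditions are sufficient, and almost no implementation satisfies them. Tomczak et al.\ raise two questions about what is lost. The first, which they trace to \cite{sutton}, is whether compatible features are the only ones that work. The second is whether biased updates can explain the sensitivity of policy optimization to initial conditions. If ``work'' means exact unbiasedness, the first question for linear least squares is a short exercise. But convergence does not require unbiasedness, and one might expect a large class of critics whose bias is harmless.

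We show that the only bias that can be harmless is a preconditioning of the true gradient. For \emph{every} fixed actor and linear critic of full rank with any other bias, however small, we construct environments in which learning follows prescribed recurrent dynamics (Theorem~\ref{thm:dichotomy}). This happens with exact action values, infinite data and arbitrarily small steps. We then identify the critics that escape (Theorem~\ref{thm:unique}), and treat nonlinear critics and bootstrapping (Theorems~\ref{thm:nonlinear} and~\ref{thm:gae}). The starting point is that the policy gradient theorem is the only relation between returns and action values that holds in all environments (Theorem~\ref{thm:realize}).

\section{Preliminaries}
Fix a discount factor $\gamma\in(0,1)$, a finite action set $A$ and a finite set $X$ of inputs to the actor and the critic. Put $\Y=X\times A$. The actor is a smooth embedding $\theta\mapsto\pi_\theta$ of a connected open set $\Theta\subset\R^d$ into the policies with $\pi(a|x)>0$. For a smooth network with redundant weights, the constant rank theorem gives such coordinates locally, around an open dense set of weights. We write $\psi=\nabla_\theta\log\pi_\theta$.

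An \emph{environment} is a finite MDP $\langle S,A,P,R,\rho_0,\gamma\rangle$ with a map $x:S\to X$ such that every input is reachable. The map need not be injective. We explain after Theorem~\ref{thm:unique} how to make it so. Let $J(\theta)$ be the expected discounted return, $Q^{\pi_\theta}$ the action value and $\rho_{\pi_\theta}(s)=\sum_t\gamma^t\Pr(s_t=s)$. Define
\[
\rho_\theta(x)=\sum_{s:\,x(s)=x}\rho_{\pi_\theta}(s),\qquad
q_\theta(x,a)=\frac1{\rho_\theta(x)}\sum_{s:\,x(s)=x}\rho_{\pi_\theta}(s)\,Q^{\pi_\theta}(s,a).
\]
The on-policy squared errors of a critic $f\in\R^\Y$ against $Q^{\pi_\theta}$ and against $q_\theta$ differ by a constant. So $q_\theta$ is the regression target.

Throughout, $\rho$ denotes a positive vector on $X$ of total mass $1/(1-\gamma)$. Given $(\theta,\rho)$, let $\nu_\theta(x,a)=\rho(x)\pi_\theta(a|x)$ and $\langle f,f'\rangle=\sum_{y\in\Y}\nu_\theta(y)f(y)f'(y)$. An asterisk denotes the adjoint for this inner product, and a dot denotes the Euclidean product. Put
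\[
\Psi u=u\cdot\psi,\qquad M=\Psi^*=(\partial_\theta\nu_\theta)^\top,\qquad F=\Psi^*\Psi .
\]
The Fisher matrix $F$ is positive definite, so $M$ is onto and has a smooth right inverse $M^+$. The policy gradient theorem \cite{sutton} reads
\begin{equation}\label{eq:pg}
\nabla J(\theta)=M(\theta,\rho_\theta)\,q_\theta .
\end{equation}

With a critic $f$, the surrogate is $\mathcal L_f(\tilde\theta)=\sum_{x,a}\rho(x)\pi_{\tilde\theta}(a|x)f(x,a)$, up to a constant. One step of Monotonic Policy Improvement is
\begin{equation}\label{eq:mpi}
\theta^+\in\arg\max_{\tilde\theta}\Big\{\mathcal L_f(\tilde\theta)-\frac1\eta\sum_x\rho(x)\,\mathrm{KL}\big(\pi_\theta(\cdot|x)\,\|\,\pi_{\tilde\theta}(\cdot|x)\big)\Big\}.
\end{equation}
Since $\mathcal L_f$ is bounded, $\theta^+\to\theta$ as $\eta\to0$. The implicit function theorem then gives, uniformly on compact sets,
\begin{equation}\label{eq:step}
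\theta^+=\theta+\eta F^{-1}Mf+O(\eta^2).
\end{equation}

An \emph{update rule} is a smooth map $G(\theta,\rho,q)\in\R^d$. In an environment it generates the \emph{learning flow}
\[
\dot\theta=v(\theta):=G(\theta,\rho_\theta,q_\theta).
\]
The rule is \emph{linear} if $G=U(\theta,\rho)q$, and has \emph{full rank} if $U$ is always onto. A critic fitted by a linear operator, $f=Kq$, gives $U=F^{-1}MK$ in \eqref{eq:step}, and gives $U=MK$ for plain gradient ascent. A \emph{phantom direction} at $(\theta,\rho)$ is a nonzero vector $Ue$ with $Me=0$. It is a direction in which the rule can move although the true gradient is zero.

\section{Related work}
We first recall the two sufficiency results in this notation.

\begin{theorem}[\cite{sutton,konda}]\label{thm:sutton}
If $f$ is the least-squares fit of $q_\theta$ in a linear space containing the components of $\psi$, then $Mf=\nabla J$.
\end{theorem}

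In this case \eqref{eq:step} is a natural gradient step \cite{kakade}. Away from $\tilde\theta=\theta$, the features or the regression weights have to change.

\begin{theorem}[\cite{tomczak}]\label{thm:tomczak}
Let $\tilde\psi=\nabla\log\pi_{\tilde\theta}$ and $\omega=\pi_{\tilde\theta}/\pi_\theta$. Let $f$ be the least-squares fit of $q_\theta$ with features $\omega\tilde\psi$, or its $\omega$-weighted fit with features $\tilde\psi$. Then $\nabla\mathcal L_f(\tilde\theta)=\nabla\mathcal L_{q_\theta}(\tilde\theta)$.
\end{theorem}

For other critics, Wen et al.\ \cite{wen} compute the gap between the update and the gradient. Vaswani et al.\ \cite{vaswani} give necessary and sufficient conditions for their lower bound to certify improvement, in terms of the critic's error in the given environment. Specific failures are also known. Approximate policy iteration can oscillate \cite{ndp}, and dropping the discount from the state distribution gives an update that is not a gradient \cite{nota}. The effect of bootstrapping under partial observability is computed in a solvable model in \cite{gozel}. We know of no earlier result that describes the dynamics of every incompatible architecture.

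Theorems saying that a natural adjustment process can do anything are known for markets \cite{debreu} and for learning in matrix games \cite{andrade}. Measuring universality by return maps follows Turaev \cite{turaev}. Our proofs use three further known ideas. Decision problems with imperfect recall can encode polynomials \cite{gimbert}. A flow can be reprogrammed inside a flow box \cite{wilson}. Fast switching between vector fields simulates their average, as with relaxed controls.

\section{Necessity of compatible features for surrogate policy optimization}
We start by asking which pairs $(J,q_\theta)$ an environment can present to a given actor. Fix $\rho$. Call a pair of smooth functions $(J,q)$, defined on an open subset of $\Theta$ with values in $\R\times\R^\Y$, \emph{admissible} if $\nabla J=Mq$.

\begin{theorem}[The policy gradient theorem is the only constraint]\label{thm:realize}
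Let $(J,q)$ be admissible near a compact set $C\subset\Theta$. There is a sequence of environments, each with $\rho_\theta=\rho$ for all $\theta$, whose returns and regression targets converge to $(J,q)$ uniformly near $C$, with all derivatives. If $0<J<1$ on $C$, the discounted reward of every trajectory can be kept in $(0,1)$.
\end{theorem}

\begin{proof}
The map $\theta\mapsto\nu_\theta$ is an embedding. A tubular neighbourhood therefore gives a smooth map $\vartheta$, defined near $\{\nu_\theta:\theta\in C\}$, with $\vartheta(\nu_\theta)=\theta$. Put
\[
h(\nu)=J(\vartheta)+q(\vartheta)\cdot(\nu-\nu_\vartheta),\qquad\vartheta=\vartheta(\nu).
\]
Then $h(\nu_\theta)=J(\theta)$ and $\nabla h(\nu_\theta)=q+(\partial\vartheta)^\top(\nabla J-Mq)=q(\theta)$. Extend $h$ to $\R^\Y$ by interpolating with the constant $1/2$. If $0<J<1$ on $C$, this can be done with $0<h<1$.

The $N$th environment draws the inputs $x_t$ independently from $(1-\gamma)\rho$, whatever the actions are. Hence $\rho_\theta=\rho$, and the pairs $y_t=(x_t,a_t)$ are independent with law $(1-\gamma)\nu_\theta$. The state stores $x_t$, the time capped at $N+2$, and the counts of those of $y_0,\dots,y_{N-1}$ already seen. With $\one_y$ the basis vectors of $\R^\Y$, let
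\[
\hat\nu=\frac1{(1-\gamma)N}\sum_{t<N}\one_{y_t},\qquad
\ell=(N+1)h(\hat\nu)-\hat\nu\cdot\nabla h(\hat\nu).
\]
The only nonzero rewards are $r_N=\gamma^{-N}(h(\hat\nu)+\ell)$ and $r_{N+1}=-\gamma^{-N-1}\ell$. A trajectory has discounted reward $h(\hat\nu)$, so $J_N=\E h(\hat\nu)$. The target is
\begin{align}
q_N(y)&=(1-\gamma)\sum_t\E\Big[\sum_{l\ge t}\gamma^lr_l\,\Big|\,y_t=y\Big]
=(1-\gamma)\big(N\,\E[h(\hat\nu)|y_0=y]+\E h(\hat\nu)-\E\ell\big)\notag\\
&=(1-\gamma)N\big(\E[h(\hat\nu)|y_0=y]-\E h(\hat\nu)\big)+(1-\gamma)\,\E[\hat\nu\cdot\nabla h(\hat\nu)].\label{eq:qN}
\end{align}

As a function of $\nu_\theta$, the expectation $\E h(\hat\nu)$ is a Bernstein polynomial of $h$ on a simplex. It converges to $h$ with all derivatives along the simplex. Indeed, a derivative of order $j$ along edges is, up to normalization, $N(N-1)\cdots(N-j+1)$ times an expected $j$-fold difference of $h$ with steps of order $1/N$, so Taylor's formula and the law of large numbers apply. The first term of \eqref{eq:qN} is the derivative of this polynomial along $\one_y-(1-\gamma)\nu_\theta$. It converges to $\partial_yh(\nu_\theta)-(1-\gamma)\nu_\theta\cdot\nabla h(\nu_\theta)$. The second term converges to $(1-\gamma)\nu_\theta\cdot\nabla h(\nu_\theta)$. Both limits hold with all derivatives, and their sum is $q(\theta)(y)$.
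\end{proof}

The environment can thus add to the target any smooth $e(\theta)$ with $Me=0$, without changing the return of any policy in the class. If only one feature is wrong, this gives it control over a single direction. The main theorem says that one direction suffices.

Let $D$ be the closed unit ball of $\R^{d-1}$. A \emph{disc} is the image $\Sigma$ of a smooth embedding of $D$ in $\Theta$, and we identify $\Sigma$ with $D$. The disc is \emph{exposed} at $\rho$ if at each of its points some phantom direction is transverse to it. A \emph{lap} is the part of an orbit of the learning flow between two consecutive visits to $\Sigma$.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $d\ge2$ and let $U$ be a linear rule of full rank. Exactly one of the following holds.
\begin{enumerate}
\item[(a)] There are no phantom directions. There is then an invertible matrix $H(\theta,\rho)$ such that $v=H\nabla J$ in every environment.
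\item[(b)] There is an exposed disc. For every exposed disc $\Sigma$, orientation-preserving smooth embedding $g:D\to\operatorname{int}D$, finite set $\Theta_0\subset\Theta$, integer $k\ge1$ and $\epsilon\in(0,1/2)$, there is an environment, with all discounted trajectory rewards in $(0,1)$, in which:
\begin{enumerate}
\item[1.] every orbit from $\Sigma$ comes back to $\Sigma$, crossing it transversally, and the first-return map is within $\epsilon$ of $g$ in the $C^k$ norm;
\item[2.] on every lap, $J$ takes values above $1-\epsilon$ and below $\epsilon$;
\item[3.] every lap passes within $\epsilon$ of every point of $\Theta_0$.
\end{enumerate}
\end{enumerate}
\end{theorem}

The class of maps in (b) is as large as possible. Any smooth transverse first-return map of a disc into its interior is an orientation-preserving embedding.

\begin{proof}
If there are no phantom directions, then $U=UM^+M$, and $H=UM^+$ is invertible because $U$ is onto. Otherwise a small flat disc transverse to a phantom direction is exposed, by continuity.

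Fix $\rho$ and an exposed disc $\Sigma$. Properties 1--3 survive $C^k$-small changes of $(J,v)$ near a compact set containing the laps. By Theorem~\ref{thm:realize}, it is enough to construct an admissible pair near such a set, with $0<J<1$, whose field $Uq$ has these properties.

Admissible pairs form a vector space. It contains $(1,0)$, the pairs $(\nu_\theta(y),\one_y)$, and $(0,e)$ for every smooth $e$ with $Me=0$. For a smooth function $\chi$, it is also closed under
\[
\chi\star(J,q):=(\chi J,\ \chi q+J\,M^+\nabla\chi).
\]

\emph{Step 1: a flow box.} Extend $\Sigma$ slightly, keeping it exposed, and parametrize the extension by $3D$. Move the points of $\Theta_0$ by less than $\epsilon/2$ so that they are distinct and lie off the extension. By a partition of unity there is a smooth $e$ near $3D$ with $Me=0$, such that $Ue$ crosses $3D$ transversally and always to the same side. Multiply $e$ by a small constant. The flow of $Ue$ then gives coordinates $(z,s)\in3D\times[-5,5]$ on a set that misses $\Theta_0$, and in these coordinates
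\[
\Sigma=D\times\{0\},\qquad Ue=\partial_s .
\]
Let $\B=2D\times[-4,4]$.

\emph{Step 2: a path back.} Take an embedded arc $\Gamma$ from $(0,4)$ to $(0,-4)$ that goes around $\B$, meets $\B$ only at its ends, and has $\dot\Gamma=\partial_s$ near both ends. Since $d\ge2$, the set $\Theta\setminus\B$ is connected. After applying a diffeomorphism compactly supported in this set, we may assume that $\Gamma$ contains $\Theta_0$.

Because $U$ is onto, there is a smooth $\hat q(t)$ along $\Gamma$ with $U\hat q=\dot\Gamma$, and with $\hat q=e$ near the ends. Let $\hat J(t)=\int_0^t\dot\Gamma\cdot M\hat q$. It equals $0$ near the start and some constant $\Delta$ near the end. Extend the arc slightly along the $s$-axis, and let $t(\theta)$ be smooth near it with $t(\Gamma(t))=t$. With $t=t(\theta)$, define
\[
J_\Gamma(\theta)=\hat J(t)+(\theta-\Gamma(t))\cdot M(\Gamma(t))\hat q(t),\qquad
q_\Gamma=\hat q(t)+M^+\big(\nabla J_\Gamma-M\hat q(t)\big).
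\]
This pair is admissible. On the arc $\nabla J_\Gamma=M\hat q$, so there it equals $(\hat J,\hat q)$.

Near the start, $(0,e)-(J_\Gamma,q_\Gamma)$ vanishes on the arc. Adding its $\star$-product with a cutoff makes the pair equal to $(0,e)$ near the start point, and changes nothing on the arc. In the same way we make it equal to $(\Delta,e)$ near the end point. Choose a smooth $\zeta(s)$ equal to $\Delta$ for $s\le-3$ and to $0$ for $s\ge-2$. Near both end points our pair now agrees with
\[
(0,e)+\zeta\star(1,0),
\]
which is defined near $\B$. The two pairs glue to an admissible pair $(J_0,q_0)$ near $\B\cup\Gamma$, and $\Gamma$ is an orbit of $Uq_0$.

For small $r\in(0,1/2)$, the orbits leaving $2rD\times\{4\}$ follow $\Gamma$ to within $\epsilon/2$ and stay outside $\B$ until they reach its bottom face. They form a compact tube $\mathcal T$ and define an embedding $\Lambda:2rD\to\operatorname{int}2D$. It preserves orientation, because flows do and the field is $\partial_s$ on both faces.

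Any two orientation-preserving embeddings of $D$ in $\operatorname{int}2D$ differ by the time-one map of a compactly supported time-dependent vector field (the disc theorem with isotopy extension, \cite[Chapter 8]{hirsch}). Applying this twice gives a smooth field $Z(z,s)$, supported in $\operatorname{int}2D\times(-1,1)$, such that for $z\in D$ the flow of $dz/ds=Z$ carries
\begin{equation}\label{eq:program}
z\text{ at }s=0\ \text{ to }\ rz\text{ at }s=1,\qquad\quad
\Lambda(rz)\text{ at }s=-1\ \text{ to }\ g(z)\text{ at }s=0 .
\end{equation}

\emph{Step 3: steering by speed.} We cannot prescribe the $z$-component of the field directly. Instead we stack thin layers, each with a fixed sideways push, and use the phantom direction to decide how long each orbit stays in each layer.

List the pairs $\pm(\nu_\theta(y),\one_y)$ as $(J_j,q_j)$, $1\le j\le2|\Y|$. Let $\xi_j$ be the $z$-component of $Uq_j$. The $\xi_j$ span $\R^{d-1}$ at each point and come in opposite pairs. So there are smooth functions $c_j>0$ near $\B$ with
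\[
Z=\sum_jc_j\xi_j .
\]
Choose smooth $1$-periodic functions $\beta_j\ge0$ of mean one, and $\chi_j$ with values in $[0,1]$. We require that $\chi_j=1$ near the support of $\beta_j$, and that the supports of the $\chi_j$ are disjoint and avoid the integers. For an integer $n\ge1$, let $\beta_j^n(s)=\beta_j(ns)$ and $\chi_j^n(s)=\chi_j(ns)$ for $|s|\le1$, and let both vanish elsewhere. Let $b(s)\in[0,1]$ be a smooth bump supported in $(2,3)$ that attains the value $1$. Extend these functions by zero along $\mathcal T$, and put
\[
(J,\bar q)=\kappa\,(J_0,q_0)+\Big(\frac\epsilon2+(1-\epsilon)b\Big)\star(1,0)+\kappa\sum_j\chi_j^n\star(J_j,q_j).
\]
Fix $\kappa>0$ so small that, for every $n$, the first and third terms together contribute less than $\epsilon/4$ to $|J|$ on $\B\cup\mathcal T$. Then $0<J<1$ there. Moreover $J>1-\epsilon$ where $b=1$, and $J<\epsilon$ where $b=0$.

Write $U\bar q=(\bar v^z,\bar v^s)$ near $\B$. This field equals $\kappa\partial_s$ for $|s|\ge3$, and $\bar v^z=\kappa\xi_j$ on the support of $\beta_j^n$. For $\delta>0$, let $\tau$ be a positive smooth function with
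\[
\tau=\delta+\kappa^{-1}\sum_j\beta_j^nc_j\quad\text{for }|s|\le3,\qquad\quad\tau=\kappa^{-1}\quad\text{for }|s|\ge7/2 .
\]
Set $q=\bar q+(1/\tau-\bar v^s)e$ near $\B$, and $q=\bar q$ near $\mathcal T$. Since $Me=0$, the pair $(J,q)$ is admissible. Its field is $\kappa Uq_0$ on $\mathcal T$ and $(\bar v^z,1/\tau)$ on $\B$. So $s$ increases along orbits in $\B$, the coordinate $z$ is constant for $|s|\ge3$, and for $|s|\le3$
\begin{equation}\label{eq:fast}
\frac{dz}{ds}=\tau\bar v^z=\sum_j\beta_j^n\,c_j\xi_j+\delta\,\bar v^z .
\end{equation}

\emph{Step 4: averaging.} First take $\delta=0$ in \eqref{eq:fast}. Let $B_j(t)=\int_0^t(\beta_j-1)$, which is bounded and vanishes at the integers. On $|s|\le1$, substitute
\[
z=\bar z+\frac1n\sum_jB_j(ns)\,(c_j\xi_j)(\bar z,s).
\]
The equation becomes $d\bar z/ds=Z(\bar z,s)+O(1/n)$, where the error bound also holds for the $\bar z$-derivatives up to any fixed order. The substitution is the identity at $s=-1,0,1$. Hence the two passage maps converge in $C^k$ to those of $Z$ as $n\to\infty$. Fix a large $n$, and then a small $\delta>0$, noting that $\bar v^z$ does not depend on $\delta$.

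By \eqref{eq:program}, the orbit of $(z,0)\in\Sigma$ leaves the top of $\B$ near $rz$ and travels through $\mathcal T$. It enters the bottom of $\B$ near $\Lambda(rz)$ and first meets $\Sigma$ again near $g(z)$. The errors are as small as we wish in $C^k$, which is property 1. Every lap crosses levels with $b=1$ and with $b=0$, which gives property 2. It follows $\Gamma$, which gives property 3.
\end{proof}

\begin{corollary}\label{cor:chaos}
Suppose case (b) holds.
\begin{enumerate}
\item[(i)] In some environment the learning flow has an attracting limit cycle. If $d\ge3$, in some environment its first-return map has a nontrivial hyperbolic attractor, and so has positive entropy and sensitive dependence on initial conditions throughout an open set. Both properties persist under small changes of the rewards and transition probabilities.
\item[(ii)] Fix an environment from Theorem~\ref{thm:dichotomy}(b). For all small enough $\eta$, an iteration $\theta^+=\theta+\eta v(\theta)+O(\eta^2)$ started on $\Sigma$ has $J>1-\epsilon$ infinitely often and $J<\epsilon$ infinitely often.
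\end{enumerate}
\end{corollary}

\begin{proof}
For (i), take $g(z)=z/2$ to get a limit cycle. For $d\ge3$, take an orientation-preserving map of the planar disc with a Plykin attractor, multiplied by a strong contraction in the other coordinates. Hyperbolic attractors persist under $C^1$-small perturbations \cite[Chapters 17--18]{katok}, and $v$ depends smoothly on the rewards and transition probabilities.

For (ii), the duration of a lap is bounded. By Gronwall's inequality, iterates that start within $O(\eta)$ of $\Sigma$ follow one lap to within $O(\eta)$. The first-return map sends $\Sigma$ into a compact subset of its interior. So the first iterate past $s=0$ is again within one step of $\Sigma$, and the argument repeats with the same constants.
\end{proof}

By \eqref{eq:step}, part (ii) applies to \eqref{eq:mpi}, so increasing the penalty does not restore convergence. The condition $d\ge3$ in part (i) is sharp, by the Poincar\'e--Bendixson theorem.

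We now determine which critics fall under (a). Let $\phi_\theta:\Y\to\R^m$ be linearly independent features, smooth in $\theta$. Put $\Phi w=w\cdot\phi_\theta$ and $T=\Phi\Phi^*$. Least squares with smooth positive weights $\omega_\theta$ makes $K$ the $\omega$-weighted orthogonal projection on the span of the features. Ridge regression gives $K=T(T+\alpha)^{-1}$, and gradient flow from $w=0$ stopped at time $\alpha$ gives $K=I-e^{-\alpha T}$, where $\alpha>0$. Call the actor \emph{flexible} if, for every $\theta$ and $x$, the derivative of $\theta\mapsto\pi_\theta(\cdot|x)$ is onto the vectors of sum zero. Every softmax policy with free output biases is flexible.

\begin{theorem}[Uniqueness of compatible features]\label{thm:unique}
Assume that $\Phi^*\Psi$ has rank $d$ for all $(\theta,\rho)$. Then $U=F^{-1}MK$ has full rank for each of these fits, and the following hold.
\begin{enumerate}
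\item[(i)] For weighted least squares, case (a) holds if and only if, for every $\theta$, the span of the features contains the components of $\psi/\omega$.
\item[(ii)] For ridge regression or early stopping, with a flexible actor, case (a) holds if and only if, for every $\theta$, after an orthogonal change of the weights,
\begin{equation}\label{eq:form}
f_w(x,a)=w_1\cdot C\,\nabla\log\pi_\theta(a|x)+w_2\cdot b(x)
\end{equation}
with an invertible $d\times d$ matrix $C$ and features $b$ that do not depend on the action.
\end{enumerate}
In case (a) the matrix $H$ is positive definite. So in every environment $\dot J>0$ wherever $\nabla J\ne0$, and every limit point in $\Theta$ of the learning flow is stationary.
\end{theorem}

\begin{proof}
Take $\omega=1$ in (ii), and let $\langle f,f'\rangle_\omega=\langle\omega f,f'\rangle$. For this inner product, each $K$ is self-adjoint and nonnegative, and its kernel is the orthogonal complement of the features. Let $\mathcal S=\{\Psi u/\omega:u\in\R^d\}$. We have
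\[
u\cdot Mq=\langle\Psi u/\omega,\,q\rangle_\omega,\qquad
u\cdot MKq=\langle K(\Psi u/\omega),\,q\rangle_\omega .
\]
The rank assumption says that $K$ is injective on $\mathcal S$, so $MK$ is onto. There are no phantom directions exactly when $\ker M\subset\ker MK$. By the two identities this means $K\mathcal S\subset\mathcal S$, which by injectivity is the same as $K\mathcal S=\mathcal S$.

For a projection, $K\mathcal S=\mathcal S$ says that $\mathcal S$ lies in its range. Then $MK=M$ and $H=F^{-1}$. This proves (i).

In (ii), $K$ is an injective function of the self-adjoint operator $T$, so the two have the same invariant subspaces. Fix $\theta$ and suppose $T\mathcal S\subset\mathcal S$ for all $\rho$. Now
\[
T\Psi u=\sum_x\rho(x)\,\Phi\Big[\sum_a\big(u\cdot\nabla\pi_\theta(a|x)\big)\phi_\theta(x,a)\Big].
\]
The allowed vectors $\rho$ span $\R^X$, so $\Phi$ maps each bracket into $\mathcal S$. By flexibility the brackets span
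\[
W=\operatorname{span}\{\phi_\theta(x,a)-\phi_\theta(x,a'):x\in X,\ a,a'\in A\}.
\]
Therefore $\mathcal S=T\mathcal S\subset\Phi W\subset\mathcal S$, and $\Phi$ is an isomorphism from $W$ to $\mathcal S$. For $w\in W^\perp$, the function $\Phi w$ does not depend on the action. The splitting $W\oplus W^\perp$ gives \eqref{eq:form}.

Conversely, $b$ is orthogonal to $\psi$, so \eqref{eq:form} gives $T\Psi=\Psi C^\top CF$ and hence $T\mathcal S\subset\mathcal S$. Taking $M^+=\Psi F^{-1}$, we get $H=F^{-1}\Psi^*K\Psi F^{-1}$, which is positive definite. The last claim follows from $\dot J=\nabla J\cdot H\nabla J$, since $J$ is constant on the limit set of an orbit.
\end{proof}

A critic that violates the rank assumption fails in a simpler way. Suppose $\Phi^*\Psi u=0$ at $(\theta,\rho)$ with $u\ne0$, and let $q=\Psi u/\omega$. Then $Kq=0$ and $Mq\ne0$. Independent inputs with rewards $q(y)-\gamma(1-\gamma)\nu_\theta\cdot q$ realize this target at $\theta$, so learning stops at a policy that is not stationary. Hence, for $d\ge2$ and with no rank assumption, \emph{the conditions in (i) and (ii) are necessary and sufficient for all limit points to be stationary in all environments}.

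Part (i) also explains the two choices in Theorem~\ref{thm:tomczak}. Apply its proof with $\psi$ replaced by $(\pi_{\tilde\theta}/\pi_\theta)\tilde\psi$. The weights times the features must span this function, and the two choices correspond to the weights $1$ and $\pi_{\tilde\theta}/\pi_\theta$. Part (ii) is stricter. Once the fit is regularized, \emph{adding} a feature to a compatible critic destroys convergence, unless the new feature is a combination of the scores and a function of the input.

Hidden state is not essential to these conclusions. Suppose the inputs are points of a Euclidean space, and the policy, features and weights are smooth functions of the input. Move the input of each state slightly, so that different states have different inputs. The Fisher and Gram matrices remain invertible, so $(J,v)$ changes little in $C^k$. Properties 1--3 then hold in a fully observed MDP.

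Next we allow the critic to be trained by any smooth procedure. The conclusion becomes local.

\begin{theorem}[Nonlinear rules]\label{thm:nonlinear}
Let $d\ge2$ and let $G$ be any update rule.
\begin{enumerate}
\item[(i)] Suppose that at some zero $(\theta_0,\rho,q_*)$ of $G$ the derivative $\partial_qG$ is onto and does not vanish on $\ker M$. Then for all $g,k,\epsilon$ as in Theorem~\ref{thm:dichotomy}, there are an environment and a disc with property 1.
\item[(ii)] Suppose that $\partial_qG$ is onto at every zero of $G$, and that no zero is as in (i). Then whether $G(\theta,\rho,q)=0$ depends on $q$ only through the true gradient $Mq$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $M_0$ and $U_0$ be the values of $M$ and $\partial_qG$ at the zero. Steps 1--4 above used only that $M=(\partial\nu)^\top$ and $U$ are smooth and onto. Apply them on $\R^d$ with the constant matrices $M_0,U_0$ and with $\nu(p)=M_0^\top p$. We get a disc $\Sigma$ and a pair with $\nabla J_1=M_0q_1$ whose field $U_0q_1$ has property 1. For $r>0$ write $\theta=\theta_0+r^2p$, and put
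\[
J=\nu_\theta\cdot q_*+r^3J_1(p),\qquad
q=q_*+r\big(I+M^+(M_0-M)\big)q_1(p).
\]
Both $\nabla J$ and $Mq$ equal $Mq_*+rM_0q_1$, so this pair is admissible. By Taylor's formula, $G(\theta,\rho,q)=r\,(U_0q_1(p)+O(r))$ in $C^k$ as a function of $p$. Rescaling time does not change first-return maps. So for small $r$, property 1 holds on $\theta_0+r^2\Sigma$. Theorem~\ref{thm:realize} provides the environment.

(ii) Fix $(\theta,\rho)$. The zeros of $G$ form a closed submanifold of codimension $d$, whose tangent space is $\ker M$ at every point. Each component is therefore open and closed in a translate of $\ker M$, and so equals that translate.
\end{proof}

For example, take a flexible actor and a smooth neural critic that is trained by gradient flow for time $\alpha$ from fixed weights with zero output. Then $q_*=0$ is a zero of $G$, and $\partial_qG=F^{-1}M(I-e^{-\alpha T})$, where $T$ is built from the tangent features. These features do not depend on $\theta$. They can have the form \eqref{eq:form} for at most one $\theta$, because $\Phi W=\mathcal S$ and flexibility lets us read $\pi_\theta$ off $\mathcal S$. So every such network whose tangent features satisfy the rank assumption falls under part (i), and Corollary~\ref{cor:chaos}(i) holds for it.

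So far the targets were exact. Generalized advantage estimation \cite{gae} replaces them by
\begin{equation}\label{eq:gae}
\sum_{l\ge0}(\gamma\lambda)^l\big(r_{t+l}+\gamma\hat V(x_{t+l+1})-\hat V(x_{t+l})\big).
\end{equation}
We allow $\hat V$ to be any function of the input, which may depend on $\theta$ and on the environment.

\begin{theorem}[Bootstrapping]\label{thm:gae}
Let $0\le\lambda<1$. Let $f$ be the least-squares fit of the targets \eqref{eq:gae} with the compatible features $\psi$, and let $v=F^{-1}Mf$. For every smooth function $J^*$, smooth vector field $v^*$ and compact $C\subset\Theta$, there are environments in which $(J,v)$ converges to $(J^*,v^*)$ on $C$, with all derivatives.
\end{theorem}

\begin{proof}
Fix $\rho$ and choose smooth $h$ and $u$ on $\R^\Y$ such that, near $C$,
\[
h(\nu_\theta)=J^*(\theta),\qquad(1-\gamma)(1-\lambda)\,u(\nu_\theta,\cdot)=\Psi v^*(\theta).
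\]
Use the environments of Theorem~\ref{thm:realize}, but store $y_N$ as well and pay
\[
r_N=\gamma^{-N}\big(h(\hat\nu)+u(\hat\nu,y_N)\big),\qquad r_{N+1}=-\gamma^{-N-1}u(\hat\nu,y_N).
\]
Then $J=\E h(\hat\nu)\to J^*$. Future inputs are independent of the actions. So, up to a function of $x$ alone, the mean of the target \eqref{eq:gae} at $y=(x,a)$ is $1-\gamma$ times
\[
(1-\lambda)\,\E u(\hat\nu,y)+\sum_{t<N}\lambda^{N-t}\,\E\big[h(\hat\nu)+(1-\lambda)u(\hat\nu,y_N)\,\big|\,y_t=y\big].
\]
As in \eqref{eq:qN}, each conditional expectation differs from the unconditional one by $O(1/N)$, with all derivatives. The weights $\lambda^{N-t}$ have a bounded sum, and $M$ annihilates functions of $x$. The compatible fit leaves the image under $M$ unchanged. Hence $v\to F^{-1}M\Psi v^*=v^*$.
\end{proof}

\section{An exact example}
The environments above may be large. We give a short one, with Gaussian actions, that can be solved exactly. Inputs $1,2,3,4$ are drawn independently with probabilities $\mu=(\frac13,\frac13,\frac16,\frac16)$. The actor plays $a\sim N(m_x,1)$, with $m=(\theta_1,\theta_2,\theta_3,\theta_3)$. The critic is the least-squares fit of the exact action values by
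\[
f_w(x,a)=b(x)+(a-m_x)\,\big(w_1,\ w_2,\ (1+\sigma)w_3,\ (1-\sigma)w_3\big)_x ,
\]
with a free baseline $b$. It is compatible when $\sigma=0$. The surrogate is linear in $\tilde\theta$ and the penalty is quadratic, so \eqref{eq:mpi} is exactly $\theta^+=\theta+\eta w$.

A monomial $\prod_tm_{i_t}$ is the expectation of $\prod_ta_t\one\{x_t=i_t\}/\mu(i_t)$. So every quartic polynomial $h(m_1,\dots,m_4)$ is $3(1-\gamma)$ times the return of an MDP with a single reward, determined by the first four steps. The policy gradient theorem for the four means gives the fitted weights:
\[
w_1=\partial_1h,\qquad w_2=\partial_2h,\qquad w_3=\frac{(1+\sigma)\partial_3h+(1-\sigma)\partial_4h}{1+\sigma^2}.
\]
Define the cubic polynomials
\begin{align*}
p&=\theta_1\theta_3+\tfrac{13}{15}\theta_1^2\theta_2-\tfrac43\theta_2^2,\\
c&=270\theta_1-10\theta_1\theta_2-\tfrac12\theta_1^3-11\,\partial_1p-\tfrac{26}{15}(\theta_2\,\partial_1p+\theta_1\,\partial_2p).
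\end{align*}
For $\sigma\neq0$, evaluate them at $(m_1,m_2,\frac{m_3+m_4}2)$ and take
\[
h=p+\frac{m_3-m_4}{2\sigma}\big((1+\sigma^2)c-\partial_3p\big).
\]
The learning flow is then $\dot\theta=(\partial_1p,\partial_2p,c)$. In the global coordinates $u_1=\theta_1$, $u_2=\theta_1+\partial_1p/10$ and $u_3=\theta_2+\theta_1^2/20$, it becomes
\[
\dot u_1=10(u_2-u_1),\qquad\dot u_2=u_1(28-u_3)-u_2,\qquad\dot u_3=u_1u_2-\tfrac83u_3 .
\]
This is the Lorenz system, which has a strange attractor \cite{tucker}. It appears for every $\sigma\ne0$. In the same environment, the compatible critic gives the gradient flow $\dot\theta=\nabla p$.

\section{Conclusions}
Compatible features are necessary, as well as sufficient, for Monotonic Policy Improvement with a least-squares critic to reach only stationary policies in every environment. With regularization, the original form of Sutton et al.\ is the only one possible for a flexible actor. Among linear rules of full rank there is nothing between a preconditioned gradient and universal dynamics. In particular, critic bias alone can produce the sensitivity to initial conditions that Tomczak et al.\ suspected.

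These are worst-case results. We have not bounded the size or the individual rewards of the environments in Theorem~\ref{thm:dichotomy}, and we do not claim that benchmarks resemble them. Chaos is proved for the learning flow, while for finite steps we prove perpetual oscillation. Critics of deficient rank are shown to stall, and the classification of their dynamics remains open.

\end{document}
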